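# Scheduling Trees of Malleable Tasks with Sublinear Power Speedup: An Efficient Approximation Scheme for Any Fixed Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse matrix factorizations give rise to trees of parallel tasks. In the model of Prasanna and Musicus, a task that receives a time-varying share $p$ of processors runs at speed $p^\alpha$. Guermouche, Marchal, Simon and Vivien considered platforms on which each task must stay on one multicore node, and obtained a $(4/3)^\alpha$-approximation of the makespan for trees on two identical nodes. For every fixed $0<\alpha<1$, we lower this ratio to $1+\varepsilon$, on any fixed number of nodes of arbitrary sizes. The running time is a polynomial whose degree does not depend on $\varepsilon$. The nodes may also have different fixed exponents in $(0,1)$, provided that their peak speeds have bounded ratios. For every rational $\alpha\in(0,1)$, we prove that the problem is strongly NP-hard on two identical nodes and has no fully polynomial scheme unless P = NP. For arbitrary task graphs on a single node, we also bound the loss caused by task-dependent exponents: the approximation ratio is below 1.035 when they lie in $[0.78,0.95]$.

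## 1 Introduction

A sparse direct solver organizes a factorization as a tree of dense computations, in which a task may start once its children are finished. Near the leaves there are many small independent tasks. Near the root there are a few large ones, which must themselves run in parallel. A scheduler has to divide the processors among the available tasks and, on a cluster, to choose a node for each of them.

The guarantees known for the makespan depend on how a task may use processors. A *moldable* task keeps the same number of processors throughout its execution. For monotone moldable tasks with precedence constraints, Jansen and Ohnesorge [4] give a $(2+\varepsilon)$-approximation, and show that a constant ratio below 2 is NP-hard when the number of processors is part of the input. A *malleable* task may change its share at any time. For malleable tasks with concave speedups on one pool of processors, Makarychev and Panigrahi [7] give a $(2+\varepsilon)$-approximation.

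We study malleable tasks with speedup $p^\alpha$. On a single node, this case is well understood when all tasks have the same exponent. Prasanna and Musicus [10] show that a series-parallel graph behaves like a single task, and they also study general acyclic graphs [9]. The algorithm of [7] is a $(1+\varepsilon)$-approximation for every acyclic graph, by an analysis that requires the common exponent.

Guermouche, Marchal, Simon and Vivien [2] give an elementary proof of the series-parallel theorem, and introduce the distributed version of the problem, in which each task is confined to one node. For two identical nodes, they prove weak NP-completeness and give a $(4/3)^\alpha$-approximation for trees [2, Theorems 3 and 4]. For two nodes of different sizes, they give a fully polynomial approximation scheme (FPTAS) for independent tasks, under an integrality assumption. They ask for extensions to more nodes and to node-dependent exponents. To our knowledge, their ratio for trees has not been improved.

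Our results are as follows. All exponents lie strictly between 0 and 1.

- In Sect. 3, we express the single-node optimum as a maximum over flows, which is our main tool. We then allow task-dependent exponents, on one node and for any acyclic graph. We obtain an explicit ratio below 2, which is below 1.035 for the range $[0.78,0.95]$ measured in [2] (Theorem 1).
- In Sect. 4.1, we prove that, for every rational $\alpha$, scheduling a tree on two identical nodes is strongly NP-hard and has no FPTAS unless P = NP (Theorem 2).
- In Sects. 4.2 and 4.3, we prove our main result. On a fixed platform, every tree has a near-optimal schedule with a constant number of synchronizations between nodes (Theorem 3). This yields a $(1+\varepsilon)$-approximation for $n$ tasks in time $\varphi(\varepsilon)\,n^{O(1)}$ (Theorem 4). With a common exponent, $\varphi$ depends only on $\alpha$ and the number of nodes. With node-dependent exponents, it depends on these exponents, the number of nodes, and a bound on the ratios of node speeds.

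## 2 Model and Notations

We are given an acyclic graph $G$ of $n$ tasks with lengths $L_v>0$. We write $u\prec v$ if there is a path from $u$ to $v$. A *chain* is a set of pairwise comparable tasks, and an *antichain* is a set of pairwise incomparable tasks. In trees and forests, children precede their parent. A *piece* of a task is a part of its work, viewed as a task. A set of tasks or pieces taken from a forest, with the induced order, is again a forest.

The platform has $k$ nodes. Node $j$ has $p_j$ processors, an exponent $\alpha_j\in(0,1)$, and peak speed $\sigma_j=p_j^{\alpha_j}$. A task that receives a *ratio* $r\in[0,1]$ of this node runs at speed $\sigma_jr^{\alpha_j}$.

A schedule gives each task a measurable ratio $r_v(t)$ of some node. We ignore sets of times of measure zero. The *window* $[s_v,e_v]$ of $v$ is the smallest interval outside which $r_v$ vanishes. A schedule is *valid* if:

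- the ratios on each node sum to at most 1 at all times;
- each task $v$ performs work $L_v$, and $e_u\le s_v$ whenever $u\prec v$;
- each task uses a single node during its whole execution (constraint $\mathcal R$ of [2]).

When a construction offers a task more work than it needs, the task stops early. The tasks running at a given time always form an antichain. We denote by OPT the infimum of the makespans of valid schedules. As in [2], the algorithms are described with exact arithmetic and exact evaluation of powers.

We often use Hölder's inequality: for $0<\gamma<1$ and nonnegative numbers,
$$\sum_i x_i^\gamma y_i^{1-\gamma}\le\Big(\sum_i x_i\Big)^\gamma\Big(\sum_i y_i\Big)^{1-\gamma}.\tag{1}$$
The *area* of a task over a set of times is the integral of its ratio. By the integral form of (1), a task with area $E$ on node $j$, over a set of times of measure $d$, performs work at most
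$$\sigma_jE^{\alpha_j}d^{1-\alpha_j},\tag{2}$$
with equality when its ratio is constant.

## 3 Shared-Memory Platforms

This section concerns a single node. We first assume that all tasks have the same exponent $\alpha$.

**Definition 1.** A *flow* of $G$ is a convex combination $f$ of indicator vectors of chains, the empty chain included. The *length* of $G$ is
$$\mathcal L(G)=\max_f\sum_vL_vf_v^{1-\alpha}.$$

A flow sums to at most 1 on every antichain. The maximizing flow is unique by strict concavity, and we call it the *optimal flow*.

The next lemma states the series-parallel theorem of [2, 10] for all acyclic graphs. In view of [7, 9], we do not count it as a new result. We include a proof because we need this exact formula.

**Lemma 1.** *Suppose that $p(t)$ processors are available at time $t$, where $p$ is bounded and measurable, and let $V(t)=\int_0^tp(x)^\alpha dx$. Then $G$ can be completed by time $t$ if and only if $V(t)\ge\mathcal L(G)$. If $V$ reaches $\mathcal L(G)$, the optimal schedule is unique. It gives $f_vp(t)$ processors to $v$ throughout its window, where $f$ is the optimal flow.*

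*Proof.* Let $p_v(t)$ be the share of $v$ in a schedule. Applying (1) to the running tasks gives
$$\sum_vp_v(t)^\alpha f_v^{1-\alpha}\le p(t)^\alpha.$$
Integrating proves that the condition is necessary.

Every $f_v$ is positive, because $x^{1-\alpha}$ has infinite slope at 0. Let $d_v=L_vf_v^{-\alpha}$. The derivative of the objective at $f$ in the direction of any chain $P$ is nonpositive, so
$$\sum_{v\in P}d_v\le\sum_vf_vd_v=\mathcal L(G).$$
Start each task as soon as its predecessors are finished, with share $f_vp(t)$. The running tasks form an antichain, so their shares fit. Measured by the clock $V$, task $v$ lasts $d_v$. Hence all tasks are finished when $V$ reaches $\mathcal L(G)$.

In an optimal schedule, the first inequality is an equality almost everywhere up to the makespan. Whenever $p(t)>0$, the running tasks therefore have total flow 1 and shares $f_vp(t)$. Fix a representation of $f$ as a convex combination of chains with positive coefficients. Each of these chains contains a running task at all such times. Its tasks thus run back to back on the clock $V$, with durations $d_v$. Every task lies on one of these chains, so the schedule is determined. ∎

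Lengths add under series composition. For the parallel composition $G$ of $G_1,\dots,G_m$, we maximize $\sum_i\theta_i^{1-\alpha}\mathcal L(G_i)$ subject to $\sum_i\theta_i=1$. By (1),
$$\mathcal L(G)^{1/\alpha}=\sum_i\mathcal L(G_i)^{1/\alpha},\qquad f_v\le\theta_i=\Big(\frac{\mathcal L(G_i)}{\mathcal L(G)}\Big)^{1/\alpha}\quad(v\in G_i).\tag{3}$$
On $G_i$, the optimal flow of $G$ is $\theta_i$ times that of $G_i$. These are the rules of [2, 10]. They compute the optimal schedule of a forest in polynomial time.

We now let each task have its own exponent $\alpha_v\in[\alpha_-,\alpha_+]\subset(0,1)$. Define
$$C(\alpha_-,\alpha_+)=\min_{0<\theta<1}\ \max_{\gamma\in\{\alpha_-,\alpha_+\}}\Big(\frac\gamma\theta\Big)^\gamma\Big(\frac{1-\gamma}{1-\theta}\Big)^{1-\gamma}.$$
We have $C(\alpha,\alpha)=1$. Taking $\theta=1/2$ shows that $C<2$, and $\theta=0.874$ gives $C(0.78,0.95)<1.035$. The relaxation and the algorithm below are those of Makarychev and Panigrahi. What is new is the analysis for unequal exponents.

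**Theorem 1.** *For acyclic graphs with exponents in $[\alpha_-,\alpha_+]$, on one node with a constant number of processors over time, there is a polynomial-time $(1+\varepsilon)C(\alpha_-,\alpha_+)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Rescale the lengths so that $v$ runs at speed $r_v^{\alpha_v}$. We look for durations $d_v>0$ and a bound $T$ such that, with $x_v=(L_v/d_v)^{1/\alpha_v}$,
$$\sum_{v\in P}d_v\le T\ \text{ for every chain }P,\qquad\sum_vx_vd_v\le T.$$
By (2), the window lengths of a schedule of makespan $T$ satisfy this convex system. A solution with $T\le(1+\varepsilon)\mathrm{OPT}$ can be computed in polynomial time [7, Sects. 2 and 3].

At time $t$, give each available task the ratio $x_v/B(t)$, where $B(t)$ is the sum of the $x_v$ over the available tasks. Let $m(B)=\max(B^{\alpha_-},B^{\alpha_+})$. For every task,
$$\int_{s_v}^{e_v}\frac{dt}{m(B)}\le\int_{s_v}^{e_v}B^{-\alpha_v}dt=d_v.$$
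No available task waits, so the windows of some chain cover the whole schedule. Summing over this chain gives $\int dt/m(B)\le T$. Summing over all tasks with weights $x_v$ gives $\int B\,dt/m(B)\le T$.

The weighted inequality of arithmetic and geometric means yields
$$1-\theta+\theta B\ge\Big(\frac{1-\theta}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{\theta B}{\gamma}\Big)^\gamma.$$
For the minimizing $\theta$, it follows that $1\le C\,(1-\theta+\theta B)/m(B)$. Integrating over the schedule bounds the makespan by $CT$. ∎

## 4 Distributed-Memory Platforms

We return to the model of Sect. 2, in which the exponent depends only on the node. We first rule out an FPTAS, and then construct the approximation scheme.

### 4.1 Two Homogeneous Multicore Nodes

**Theorem 2.** *For every fixed rational $\alpha\in(0,1)$, minimizing the makespan of a tree on two identical nodes is strongly NP-hard, and has no FPTAS unless P = NP. This holds even for trees made of disjoint chains below a common root.*

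*Proof.* Rescale the lengths so that $\sigma_1=\sigma_2=1$.

*Interval selection.* We start with a standard type of encoding of 3-SAT by interval selection (see [11] for this problem). Take a formula with $q$ variables and $m\ge2$ clauses. Number the literals from 1 to $2q$, and let $T=4m(2q+1)$. We create *jobs*, each with a duration $\tau$ and a list of intervals of that duration, called its *options*.

- The job of a variable has $\tau=m$. Its options are $[4m\ell,4m\ell+m]$ for its two literals $\ell$.
- The job of clause $i$ has $\tau=1$. Its options are $[4m\ell+i-1,4m\ell+i]$ for its literals $\ell$.

The formula is satisfiable if and only if one can select an option of each job with pairwise disjoint interiors: a variable selects the interval of its false literal. Two options of a job start at least $4\tau$ apart, and every option is at distance at least $3\tau$ from 0 and $T$.

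*The instance.* Let $h=q+m+1$, $a=(h-\frac32)^{-\alpha}$ and $b=(h-1)^{-\alpha}$. Then
$$1/h\le b<a\le 4b/3,\qquad a-b\ge\alpha/(2h^2).$$
Set
$$\mu=\min(\alpha,1-\alpha),\quad\zeta=\frac\alpha{100Th^2},\quad\kappa=\min\Big(\frac{\alpha(1-\alpha)}{8h^2},\frac{\mu\zeta^{2/\alpha}}4\Big),\quad\xi=\frac{\kappa\zeta}{2h}.$$
Note that $1/\xi$ is polynomially bounded.

We create $h$ independent chains: one per job, and a *filler* with $\tau=T-qm-m$. The values of $\tau$ thus sum to $T$. Each chain has total length $bT+(a-b)\tau$.

The chain of a job is cut into tasks at the positions $bs$ and $bs+a\tau$, for each option $[s,s+\tau]$. This creates one *option task* of length $a\tau$ per option. By the spacing of the options, its other tasks have length at least $2a\tau$. The filler is cut into polynomially many equal tasks of length at most $\xi/(4T)$. Finally, we add an isolated task $X$ of length $Ta(h-\frac52)^\alpha$.

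*From a selection to a schedule.* Run $X$ on node 1 with ratio $(h-\frac52)/(h-\frac32)$. Give the rest of node 1 to the job whose selected option contains the current time, or to the filler if there is none. This chain runs at speed $a$. The other $h-1$ chains share node 2 equally and run at speed $b$.

Everything finishes at time $T$, and the job chains change nodes only between tasks. The filler changes nodes at most $T$ times. Before each change, pause all other tasks and finish its current task with a whole node. This gives a valid schedule of makespan at most $T+\xi/4$.

*From a schedule to a selection.* Consider a valid schedule on $[0,T+\xi]$, with $X$ on node 1. We say that a chain is *on* the node of its first unfinished task, and on node 2 once it is finished. Give each chain the weight $w=1$, and give $X$ the weight $w=h-\frac52$. With sums over these $h+1$ items, let
$$\Phi(t)=\sum w^{1-\alpha}r(t)^\alpha,\qquad\Lambda=(h-\tfrac32)^{1-\alpha}+(h-1)^{1-\alpha}.$$
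The choice of lengths gives $\int\Phi=Ta(h-\frac52)+hbT+(a-b)T=\Lambda T$.

We use the refinement of Young's inequality due to Kittaneh and Manasrah [5]: for $r,g\ge0$,
$$r^\alpha g^{1-\alpha}\le\alpha r+(1-\alpha)g-\mu(\sqrt r-\sqrt g)^2.$$
For each item, let $g$ be its weight divided by the total weight on its node. This total is at least 1. If $z$ chains are on node 1, summing over each node gives
$$\Phi\le\psi(2z-\tfrac52)-\mu\sum(\sqrt r-\sqrt g)^2,\tag{4}$$
where $\psi(d)=(\frac{S+d}2)^{1-\alpha}+(\frac{S-d}2)^{1-\alpha}$ and $S=2h-\frac52$. The function $\psi$ is even, and $\psi''\le-\alpha(1-\alpha)/(8h^2)$. Hence $\psi(2z-\frac52)$ equals $\Lambda$ for $z=1$, and is at most $\psi(\frac32)\le\Lambda-\kappa$ otherwise.

Thus $\Lambda-\Phi$ is nonnegative, and its integral is $\Lambda\xi\le\kappa\zeta$. So $\Lambda-\Phi<\kappa$ outside a set of times of measure at most $\zeta$. Outside this set, (4) gives $z=1$ and $|r-g|\le\zeta^{1/\alpha}$, hence $|r^\alpha-g^\alpha|\le\zeta$, for every item.

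Call $a$ the nominal speed of a chain on node 1, and $b$ its nominal speed on node 2. For each chain, the integral of the absolute difference between actual and nominal speed is at most
$$(T+\xi)\zeta+\zeta\le2T\zeta\le0.02\,b.$$

Let $y$ be the time that a job chain spends on node 1. Comparing its total length with its nominal work gives $(a-b)|y-\tau|\le2T\zeta+\xi\le3T\zeta$, so $|y-\tau|\le0.06$. Its work on node 1 is therefore within $0.08a$ of $a\tau$. By constraint $\mathcal R$, this work consists of exactly one option task, say for $[s,s+\tau]$.

The chain reaches this task at a time $t$ with $|bt-bs|\le0.02b$, and is on node 1 during $[t,t+y]$. Both endpoints are within $0.1$ of those of the option. Options have integer endpoints. If two of the options obtained in this way overlapped, we would have $z\ge2$ for at least $0.8>\zeta$ time units, which is impossible. So they form a selection with disjoint interiors.

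*The gap.* Increasing a length by $x$ does not decrease OPT, and increases it by at most $x$. We can therefore round all lengths up to multiples of an inverse polynomial, and add a short common root, at a total cost of at most $\xi/4$. Satisfiable formulas then give $\mathrm{OPT}\le T+\xi/2$, and the others give $\mathrm{OPT}\ge T+\xi$. After scaling, all lengths are polynomially bounded integers. Since $T/\xi$ is also polynomially bounded, both claims follow. ∎

### 4.2 Heterogeneous Multicore Nodes

We now consider $k$ arbitrary nodes. Let $\alpha=\min_j\alpha_j$ and $\beta=\max_j\alpha_j$, and let $A$ be the set of nodes with exponent $\alpha$. Take node 1 to be a fastest node of $A$, and rescale the lengths so that $\sigma_1=1$. Fix a bound
$$\rho\ge\sum_j\sigma_j/\sigma_1.$$
When all exponents are equal, we take $\rho=k$, whatever the node sizes. From now on, a *constant* depends only on the accuracy, on $k$, on $\rho$ and on the exponents. The length $\mathcal L$ is taken with exponent $\alpha$.

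**Definition 2.** A *phased schedule* satisfies the conditions of validity, except possibly $\mathcal R$, and is divided into time intervals called *phases*. Within a phase, each task uses at most one node, and two comparable tasks that are both processed use the same node.

During a phase, the nodes work independently, so Lemma 1 applies to each of them. Our aim is to show that a constant number of phases suffices. We first prove this when tasks may change nodes between phases (Lemma 3). We then find a time scale at which $\mathcal R$ can be restored cheaply (Lemma 4).

**Lemma 2.** *Let $f$ be a flow of a subset of the tasks, with all $f_v\le\lambda$. At any time of a valid schedule and for every node $j$,*
$$\sum_{v\text{ on }j}\sigma_jr_v^{\alpha_j}f_v^{1-\alpha}\le\sigma_j\lambda^{\alpha_j-\alpha}.\tag{5}$$
*Moreover, $\mathcal L(G)/\rho\le\mathrm{OPT}\le\mathcal L(G)$.*

*Proof.* Write $f_v^{1-\alpha}\le\lambda^{\alpha_j-\alpha}f_v^{1-\alpha_j}$ and apply (1) to the running tasks. For the lower bound, take the optimal flow and $\lambda=1$, sum over the nodes, and integrate. The upper bound is Lemma 1 on node 1. ∎

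**Lemma 3.** *For every $\varepsilon\in(0,1]$ there is a constant $M$ with the following property. Let $F$ be a forest, and let $Q$ be a set of additional tasks, each comparable to no other task. Given a valid schedule of $F\cup Q$ on $[0,\Delta]$, there is a phased schedule with at most $M$ phases and makespan at most $(1+\varepsilon)\Delta$ in which every task of $Q$ keeps its node.*

*Proof.* Scale time and lengths so that $\Delta=1$. Choose an integer $g$ with $2\rho g^{\alpha-1}\le\varepsilon/2$. Then choose $\lambda>0$ such that $k^2\lambda\le\varepsilon/2$, and $\lambda^{\alpha_j-\alpha}\le1/g$ for all $j\notin A$. Let $\eta=2\rho\lambda^\alpha/g$.

*Heavy paths.* Call a task of $F$ *heavy* if the subtree rooted at it has length $\mathcal L>\eta$. The parent of a heavy task is heavy. The minimal heavy tasks are the roots of mutually incomparable subtrees, and $\mathcal L(F)\le\rho$ by Lemma 2. By (3), there are at most $h=\lfloor(\rho/\eta)^{1/\alpha}\rfloor$ of them.

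In the forest of heavy tasks, cut the edges entering each task that has several heavy children. This leaves at most $2h$ *heavy paths*. Two of these paths are either incomparable, or one entirely precedes the other.

*Light subtrees.* The remaining tasks of $F$ form mutually incomparable *light subtrees*, each of length at most $\eta$. For $1\le i\le g$, let $F_i$ be the union of the light subtrees that finish in $((i-1)/g,i/g]$. For a light subtree $U$ of $F_i$, let
$$\theta_U=(\mathcal L(U)/\mathcal L(F_i))^{1/\alpha}.$$
These numbers sum to 1 over $F_i$. Call $F_i$ *large* if $\mathcal L(F_i)>2\rho/g$. In that case $\theta_U\le\lambda$, and by (3) the optimal flow of $F_i$ is bounded by $\lambda$.

Give node $j\in A$ the *capacity* $\omega_j=\sigma_j^{1/\alpha}\le1$. A task with ratio $r$ uses capacity $\omega_jr$ and has speed $(\omega_jr)^\alpha$. Thus a given capacity yields the same speed on all nodes of $A$. If $F_i$ is large and $t\le(i-1)/g$, let $y_i(t)$ be the total capacity that $F_i$ uses on $A$. Otherwise let $y_i(t)=0$. We claim that
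$$\mathcal L(F_i)\le\frac{2\rho}g+\int_0^{(i-1)/g}y_i(t)^\alpha dt.\tag{6}$$

This is clear unless $F_i$ is large. In that case, let $f$ be its optimal flow. Then $\mathcal L(F_i)$ is the integral over $[0,i/g]$ of the left side of (5), summed over the nodes. The last $1/g$ time units contribute at most $\rho/g$. Before them, the nodes outside $A$ contribute at most $\rho/g$, by (5) and the choice of $\lambda$. The nodes of $A$ together contribute at rate at most $y_i(t)^\alpha$, by (1). This proves (6).

*The phases.* The first phase uses only node 1 and lasts $2\rho g^{\alpha-1}$. In it, each light subtree $U$ receives the capacity $\theta_U/g$.

To define the other phases, cut $[0,1]$ at the multiples of $1/g$ and at the completion times of the heavy paths. This gives at most $g+2h$ intervals. The heavy paths processed in one interval $J$ are mutually incomparable.

The *pattern* of a time $t$ lists the node used by each heavy path at $t$, with node 1 for an idle path. Let $J_\pi$ be the set of times in $J$ with pattern $\pi$. Taking the intervals in order, create a phase of duration $|J_\pi|$ for each set $J_\pi$ of positive measure. There are at most $M=1+(g+2h)k^{2h}$ phases in all.

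In the phase of $J_\pi$, each heavy path and each task of $Q$ receives its mean ratio over $J_\pi$, on the node that it used during $J_\pi$. By (2), it can perform at least as much work as before. Speeds do not depend on which task is executed. So each heavy path can execute, in the phases of $J$, the same pieces as in $J$, in the same order.

Let $\bar y_i\le k$ be the mean of $y_i$ over $J_\pi$. The capacity still free on $A$ is at least $\sum_i\bar y_i$. Give each light subtree $U$ of $F_i$ the capacity $\theta_U\bar y_i$, which is at most $k\lambda$. As in McNaughton's rule [8], lay these demands end to end over the free capacities of the nodes of $A$. At most $k-1$ demands straddle a boundary between nodes, and we move them entirely to node 1.

The ratios on each node now sum to at most $1+k^2\lambda\le1+\varepsilon/2$. In all phases but the first, divide the ratios by $1+\varepsilon/2$ and multiply the duration by the same factor. This removes the overload without reducing any amount of work. The total duration is at most $1+\varepsilon$.

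*Precedence constraints.* Run each light subtree $U$ by Lemma 1, using its capacity as the profile $p(t)$. Suppose that $U$ belongs to $F_i$. By (6), at the end of the phases coming from $[0,(i-1)/g]$, the first phase included, we have
$$\int p^\alpha\ge\theta_U^\alpha\Big(\frac{2\rho}g+\int_0^{(i-1)/g}y_i^\alpha\Big)\ge\theta_U^\alpha\mathcal L(F_i)=\mathcal L(U).$$
So $U$ is finished by then. Its heavy successors originally started after $(i-1)/g$, and are processed only in later phases. All precedence constraints therefore hold. Two comparable tasks processed in one phase belong to the same heavy path or the same light subtree, and hence use the same node. ∎

We will apply Lemma 3 to short time slots. Fix a valid schedule on $[0,1]$. Let $d_v=e_v-s_v$, and let $E_v$ be the total area of $v$, so that $\sum_vE_v\le k$. For $\delta=2^{-m}$, divide $[0,1]$ into *slots* of length $\delta$. We associate with each task a set of $q_v$ slots and a *debt* $D_v$.

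- A task is *long* if $d_v\ge4\delta$. Its slots are those contained in its window, so $q_v\ge d_v/(2\delta)$. Its debt is the work it performs outside its slots, divided by $q_v$.
- The other tasks are *short*. The slots of a short task are those whose interior meets its window, so $q_v\le5$. Its debt is $L_v$.

These definitions imply the following property.

> (∗) If $u\prec v$, every slot of $u$ is earlier than or equal to every slot of $v$. It is strictly earlier if $u$ or $v$ is long.

For a slot $I$, let
$$\tau_I=\sum_j\Big(\sum_{\substack{v\text{ on }j\\ I\text{ slot of }v}}(D_v/\sigma_j)^{1/\alpha_j}\Big)^{\alpha_j}.$$
By Lemma 1 and (3), any antichain of tasks having $I$ as a slot can perform their debts, on their original nodes, in one phase of duration $\tau_I$. The next lemma chooses $\delta$ by an averaging argument in the spirit of the shifting technique [3].

**Lemma 4.** *For every $\varepsilon'>0$ there is a constant $m_0$ such that, for every valid schedule on $[0,1]$, some $m\in\{1,\dots,m_0\}$ gives $\sum_I\tau_I\le\varepsilon'$.*

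*Proof.* Let $\kappa_v=\min(d_v/(4\delta),4\delta/d_v)$, $\nu=1/\beta-1>0$ and $c_0=5\cdot4^{1/\alpha}$. We claim that every task $v$ on node $j$ satisfies
$$\delta^{1-1/\alpha_j}\,q_v\,(D_v/\sigma_j)^{1/\alpha_j}\le c_0E_v\kappa_v^\nu.\tag{7}$$
For a short task, (2) bounds the left side by $5E_v(d_v/\delta)^{1/\alpha_j-1}$. A long task spends at most $2\delta$ time units outside its slots, so (2) bounds the left side by
$$E_v(2/q_v)^{1/\alpha_j-1}\le E_v(4\delta/d_v)^{1/\alpha_j-1}.$$
Both bounds imply (7).

Let $Z_m=\sum_vE_v\kappa_v^\nu$. Applying (1) to the $1/\delta$ slots, and then (7), gives
$$\sum_I\tau_I\le\sum_j(c_0Z_m)^{\alpha_j}.$$
For a fixed task, the values of $\kappa_v^\nu$ as $m$ varies form two geometric sequences, with total sum at most $2/(1-2^{-\nu})$. Hence some $m\le m_0$ satisfies
$$Z_m\le\frac{2k}{(1-2^{-\nu})\,m_0}.$$
A large enough constant $m_0$ gives the result. ∎

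**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a number $N$, depending only on $\varepsilon$, $k$, $\rho$ and $\alpha_1,\dots,\alpha_k\in(0,1)$, with the following property. If a forest has a valid schedule of makespan $T$, then it has a valid phased schedule with at most $N$ phases and makespan at most $(1+\varepsilon)T$.*

*Proof.* Scale so that $T=1$. Take $M$ from Lemma 3 with accuracy $\varepsilon/2$, and $\delta$ from Lemma 4 with $\varepsilon'=\varepsilon/(2M+2)$.

For each slot $I$, consider the nonempty pieces executed during $I$ by the tasks that have $I$ as a slot. Let $F$ consist of the pieces of short tasks, and $Q$ of the pieces of long tasks. By (∗), Lemma 3 applies. It gives at most $M$ phases, of total duration at most $(1+\varepsilon/2)\delta$. Concatenate these phases over all slots. By (∗), pieces of comparable tasks are executed in the correct order. Two defects remain, and we remove them by inserting *repair phases*.

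First, a short task may use several nodes. For each phase of the concatenation, coming from a slot $I$, consider the short tasks that start in this phase but do not finish in it. They form an antichain. Delete all their pieces, and execute them entirely on their original nodes, in a repair phase of duration $\tau_I$ inserted just after this phase.

The short predecessors of such a task are finished before its repair phase. Indeed, they finished by the end of the phase in question, and those that are themselves repaired started in an earlier phase. Its successors are processed only in later phases. Each short task that is not repaired lies within one phase, and thus on one node.

Second, a long task lacks the work that it performed outside its slots. After all the phases of slot $I$, insert a repair phase of duration $\tau_I$, in which the long tasks having $I$ as a slot perform their debts. Each long task is then completed on its original node. By (∗), these tasks form an antichain, and all precedence constraints involving a long task hold.

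The result is valid and phased. It has at most $N=(2M+1)2^{m_0}$ phases, and its makespan is at most
$$1+\varepsilon/2+(M+1)\sum_I\tau_I\le1+\varepsilon.\qquad\blacksquare$$

### 4.3 The Approximation Scheme

It remains to find a good phased schedule. We encode such a schedule by labels on the tasks, in a way that makes the loads of the nodes additive.

Consider $K$ phases of unit duration. A *label* of $v$ consists of a node $j$, an interval $[s_v,e_v]\subseteq[0,K]$ and areas $E_{v,1},\dots,E_{v,K}\ge0$ such that
$$\sum_{i=1}^K\sigma_jE_{v,i}^{\alpha_j}d_{v,i}^{1-\alpha_j}\ge L_v,\qquad\text{where }d_{v,i}=\big|[s_v,e_v]\cap[i-1,i]\big|.\tag{8}$$
A labeling is *consistent* if, for every child $u$ of a task $v$, we have $e_u\le s_v$, and $[e_u,s_v]$ contains an integer when their nodes differ. The *load* of node $j$ in phase $i$ is the sum of the $E_{v,i}$ over the tasks labeled with $j$.

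**Lemma 5.** *From a consistent labeling of a forest with all loads at most $B\ge1$, one can compute in polynomial time a valid schedule of makespan at most $BK$.*

*Proof.* Split each task into pieces, one per phase, each no longer than the corresponding term of (8). Suppose that $u\prec v$ both have nonempty pieces in phase $i$. Then $[e_u,s_v]\subset(i-1,i)$, so all tasks on the path from $u$ to $v$ have the same node. The nodes can therefore process their pieces of phase $i$ independently.

Consider the forest of these pieces on node $j$. The $d_{v,i}$ sum to at most 1 on each chain, so $\sum_vf_vd_{v,i}\le1$ for each flow $f$. By (1),
$$\sum_v\sigma_jE_{v,i}^{\alpha_j}(f_vd_{v,i})^{1-\alpha_j}\le\sigma_jB^{\alpha_j}.$$
By Lemma 1 with exponent $\alpha_j$, the node finishes this forest within time $B^{\alpha_j}\le B$. We execute the phases one after the other. ∎

We control rounding errors by dynamic programming on a decomposition of logarithmic depth, a technique used by Lampis [6]. We need the following case of a result of Bodlaender and Hagerup [1]. For an $n$-vertex forest, one can compute in polynomial time a rooted binary tree of depth $O(\log n)$, whose vertices are *bags* of at most six tasks, with two properties. The endpoints of each edge lie together in some bag, and the bags containing a given task form a nonempty connected subtree.

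**Theorem 4.** *Consider a forest of $n$ malleable tasks and $k$ nodes with exponents $\alpha_1,\dots,\alpha_k\in(0,1)$. For every $\varepsilon>0$, a valid schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$\varphi(\varepsilon,k,\rho,\alpha_1,\dots,\alpha_k)\cdot n^{O(1)},$$
*where $\rho$ is the speed ratio bound of Sect. 4.2 and the exponent of $n$ is an absolute constant. If all nodes have the same exponent, one can take $\rho=k$, so that the bound does not depend on the node sizes.*

*Proof.* We assume that $1/\varepsilon$ is an integer and obtain the ratio $(1+\varepsilon)^7$. The statement follows by rescaling $\varepsilon$.

By Lemma 2, a geometric sequence with a constant number of terms contains a value $T$ with
$$(1+\varepsilon)^2\,\mathrm{OPT}\le T\le(1+\varepsilon)^3\,\mathrm{OPT}.$$
We try all the terms and keep the best schedule found. For this value of $T$, Theorem 3 gives a valid phased schedule with at most $N$ phases and makespan at most $T$.

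*Discretization.* Let $\Delta=\varepsilon T/N$. Pad each phase with idle time to a multiple of $\Delta$, and subdivide it. After adding empty phases if needed, we have $K=N(1+1/\varepsilon)$ phases of duration $\Delta$.

The endpoints of the windows divide each phase into at most $2n+1$ intervals. Pad each interval to a multiple of $\varepsilon\Delta/(2n+1)$, and then pad the phase to duration exactly $(1+\varepsilon)\Delta$. Take this duration as the unit of time, and rescale the lengths accordingly. Then $K$ time units represent $(1+\varepsilon)^2T$. The padded windows have their endpoints on a grid of step $1/D$, where $D=(2n+1)(1+1/\varepsilon)$.

Label each task with its node, its padded window and its areas in the phases. Condition (8) follows from (2). The labeling is consistent, because a child and its parent on different nodes never share a phase. All loads are at most 1.

Let $H$ be the number of levels of the decomposition, and define $\gamma$ by $(1+\gamma)^{H+1}=1+\varepsilon$. Let $\Gamma$ consist of 0 and the numbers $(\varepsilon/n)(1+\gamma)^m\le4$ with $m\in\{0,1,2,\dots\}$. Round each area up to $\Gamma$. The labeling remains consistent, and its loads are at most $1+\gamma+\varepsilon\le(1+\gamma)(1+\varepsilon)$. We may thus restrict the search to labels with endpoints on the grid and areas in $\Gamma$.

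*Dynamic programming.* Charge each task to the highest bag that contains it. For each bag, and each labeling of its tasks that is consistent on the edges inside it, we compute a set of load vectors in $\Gamma^{kK}$ as follows.

1. In every possible way, choose one stored vector from each child bag, for labelings that agree with the current one on shared tasks.
2. Add these vectors and the areas of the tasks charged to the current bag.
3. Round each coordinate up to $\Gamma$. Store the result, with the choices that produced it, if no coordinate exceeds $(1+\varepsilon)^2$. One set of choices per vector suffices.

By the two properties of the decomposition, any vector stored at the root yields a consistent labeling of the forest. All roundings are upward, so its loads are at most $(1+\varepsilon)^2$.

Conversely, the labeling constructed above undergoes at most $H$ levels of rounding, each by a factor at most $1+\gamma$. Its coordinates stay at most $(1+\gamma)^{H+1}(1+\varepsilon)=(1+\varepsilon)^2$. So some vector is stored at the root. Lemma 5 then gives a valid schedule whose makespan, in the original time unit, is at most
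$$(1+\varepsilon)^4T\le(1+\varepsilon)^7\,\mathrm{OPT}.$$

*Running time.* A task has at most $k(KD+1)^2|\Gamma|^K$ labels, and $|\Gamma|=O(\varepsilon^{-1}\log^2(2n/\varepsilon))$. Each transition involves at most 18 labels and two stored vectors. The time for one value of $T$ is therefore
$$(nkK/\varepsilon)^{O(1)}\,|\Gamma|^{O(kK)}.$$
Since $K$ is a constant and $(\ln n)^c\le c^cn$ for all $c\ge1$, this has the stated form. ∎

Reversing time preserves validity, so Theorem 4 also holds for forests directed away from their roots.

## 5 Conclusion

For trees of malleable tasks with speedup $p^\alpha$, $0<\alpha<1$, we have replaced the ratio $(4/3)^\alpha$ on two identical nodes by an efficient approximation scheme on any fixed number of nodes. The scheme allows arbitrary node sizes. It also allows node-dependent exponents when the speed ratios are bounded. It thus provides, for trees, both extensions of the approximation results proposed in [2]. Unless P = NP, it cannot be made fully polynomial, even on two identical nodes. On one node, we have also shown that moderate differences between the exponents of the tasks cost only a few percent.

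Several questions remain. The constant $N$ produced by our proof is far too large for an implementation, and it would be useful to know how many phases are really needed. We have not treated a number of nodes that is part of the input, nor different exponents combined with unbounded speed ratios. Finally, Lemma 3 relies on the heavy tasks of a tree forming a bounded number of paths. This fails for series-parallel graphs, for which we do not know whether an approximation scheme exists on two nodes.
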